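# Path-Independent Linear Model Reuse Costs a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-lived model must be carried through many changes of features. REFORM (Ye et al., 2018) handles one change with a linear semantic map. We ask whether such maps can be made *path independent*, so that the transported model depends only on the first and last feature sets. Suppose that each task uses $d$ out of $n$ features, that $m$ of them are replaced uniformly at random, and that the true coefficients are isotropic and independent of the maps. The best unconstrained linear map has squared error $m$ per class. We prove that the best path-independent linear maps have error $\Theta(m\log(e\nu/m))$, where $\nu=\min\{d,n-d\}$, for all $n,d,m$ and any number of classes. The lower bound allows dense, signed, ill-conditioned and class-mixing maps. We also determine the order of the overhead for approximately path-independent maps of bounded norm. Linearity matters: for Gaussian coefficients, a discontinuous path-independent rule has error $2m$.

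## 1. Introduction

Feature sets rarely change only once. Words leave a dictionary and later return, and items disappear from a catalogue and are restocked. The *learnware* proposal (Zhou, 2016) asks for models that can evolve in such environments. Ye et al. (2018) give a concrete mechanism, REFORM. Its implementations keep the coefficients of shared features, and move the coefficients of vanished features to the new ones by optimal transport. The result serves as a prior for learning from a few examples.

When this step is repeated, a model may reach a task directly or through intermediate feature sets. It is natural to want the same prior in both cases. Transport errors then cannot accumulate, and a model that returns to its original features is restored exactly. We call this property *path independence*. REFORM does not have it, whatever cost matrix is used. This paper determines how much accuracy any linear replacement must give up to obtain it.

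Let each task use $d$ out of $n$ features, and let $m$ of them be replaced at random. Write $\nu=\min\{d,n-d\}$ and $h(m)=m\ln(e\nu/m)$. For isotropic coefficients that are independent of the maps, the least squared errors per class are as follows.

| Maps allowed | Least error |
|---|---|
| Linear, with no condition on paths | $m$ |
| Linear, path independent, shared coefficients kept | at least $m(d+1)$ |
| **Linear, path independent** | **between $h(m)/35$ and $5h(m)$** |
| Nonlinear, path independent (Gaussian coefficients) | between $m$ and $2m$ |

The lower bound in the third row is the main result. The closest earlier bound concerns maps that only permute coefficients, which correspond to history-independent allocation. There the cost of one replacement is known to be logarithmic up to doubly logarithmic factors (Berger et al., 2022; Kuszmaul, 2023). A semantic map has much more freedom, since it may split, rescale, negate and recombine coefficients. We show that this freedom saves at most a constant factor. The proof replaces the counting of moved coefficients by a trace identity on five blocks of features.

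We first define reuse rules and state the lower bounds, and then give three implementations. Related work and the conclusion follow. The remaining proofs are in the supplementary material at the end.

## 2. Notations

The vocabulary of features is $[n]$. A *dictionary* is a set $S\subset[n]$ of size $d$, where $1\le d<n$. The *distance* between dictionaries $S,S'$ is $|S\setminus S'|$, which is at most $\nu=\min\{d,n-d\}$. The function $h(m)=m\ln(e\nu/m)$, with $h(0)=0$, is increasing on $[0,\nu]$.

A $C$-class linear model is an $n\times C$ matrix, which we treat as a vector $w\in\mathbb R^{nC}$. For $A\subseteq[n]$, $P_A$ is the coordinate projection onto the $C|A|$ coefficients of the features in $A$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{\rm op}$ is the operator norm.

## 3. Model Reuse along Paths of Feature Spaces

This section defines the risk of a reuse rule and explains why shared coefficients cannot be kept. It then gives the optimal order of the risk under exact and approximate path independence.

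### 3.1. Reuse Rules and Their Risk

A *linear rule* assigns to each ordered pair of dictionaries a matrix $M_{S'S}=P_{S'}M_{S'S}P_S$, which turns a model on $S$ into a model on $S'$. The rule may be random and may use any meta information about the features. It is *path independent* if, almost surely,

$$M_{SS}=P_S,\qquad M_{S''S'}M_{S'S}=M_{S''S}\quad\text{for all }S,S',S''. \tag{1}$$

We consider a setting favorable to reuse, in which every feature has fixed true coefficients and the former model is exact. Thus there is a random $w$, independent of the rule and the dictionaries, and the true model on $S$ is $P_Sw$. Unless stated otherwise, $\mathbb E ww^\top=I$.

For $1\le m\le\nu$, draw $(S,S')$ uniformly among pairs at distance $m$, independently of the rule. The *risk* is

$$\mathcal R(m)=\frac1C\mathbb E\|M_{S'S}w-P_{S'}w\|^2=\frac1C\mathbb E\|M_{S'S}-P_{S'}\|^2=m+\frac1C\mathbb E\|M_{S'S}-P_{S\cap S'}\|^2. \tag{2}$$

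Zero padding, $M_{S'S}=P_{S\cap S'}$, attains the minimum value $m$. Discarding the model gives risk $d$.

Maps fitted to the labels of the current task are not rules in this sense, because they depend on $w$. Refining a transported prior with labels is covered by Corollary 3.

### 3.2. Reuse with Shared Coefficients Kept

Take disjoint sets $K,A_1,A_2,A_3$ with $|A_i|=m$ and $|K|=d-2m$, and follow the loop

$$K\cup A_1\cup A_2\ \to\ K\cup A_2\cup A_3\ \to\ K\cup A_3\cup A_1\ \to\ K\cup A_1\cup A_2 .$$

The REFORM map fills $A_3$ from $A_1$, then $A_1$ from $A_2$, and finally $A_2$ from $A_3$. On return, the coefficients on $A_1$ depend only on the original coefficients on $A_2$, and conversely. No choice of costs or scales restores the model.

One could try to repair this by letting the new coefficients depend on the shared ones too. For linear rules the result is worse than discarding the model.

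**Proposition 1.** *If a path-independent linear rule satisfies $P_{S\cap S'}M_{S'S}=P_{S\cap S'}$ for all $S,S'$, then $\mathcal R(m)\ge m(d+1)$ for $1\le m\le\nu$.*

A useful path-independent linear rule must therefore alter coefficients that were already correct.

### 3.3. Reuse with Arbitrary Linear Maps

**Theorem 2.** *Let $1\le d<n$ and $C\ge1$. Every path-independent linear rule satisfies*

$$\mathcal R(m)\ \ge\ \frac1{35}\,m\ln\frac{e\nu}{m}\qquad\text{for all }1\le m\le\nu .$$

*One randomized path-independent linear rule has $\mathcal R(m)\le5m\ln(e\nu/m)$ for all these $m$.*

When $n\ge2d$, replacing a single feature thus causes an error of order $\log d$. The theorem makes no assumption on sparsity, signs or condition numbers. Its constants do not depend on $C$, so mixing many classes does not amortize the logarithm.

The proof uses *frames*: families of $dC\times nC$ matrices $U_S$ with

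$$U_S^\top U_S=P_S,\qquad U_SU_S^\top=I. \tag{3}$$

A frame gives the path-independent rule $M_{S'S}=U_{S'}^\top U_S$, whose risk is

$$\mathcal F(m)=\tfrac1C\,\mathbb E\|U_S-U_{S'}\|^2 .$$

We first show that every path-independent linear rule yields a frame of comparable risk. We then show that a frame cannot respond additively to the replacement of two blocks of $m$ features. The non-additive part has squared norm at least a constant times $mC$, and these contributions accumulate over the scales $m,2m,4m,\dots$.

The bound persists when similar features have correlated coefficients, provided that an isotropic component remains. It also persists after few-shot refinement.

**Corollary 3.** *Assume $\mathbb E ww^\top\succeq\sigma^2I$. Let $W_0\in\mathbb R^{d\times C}$ be the prior on $S'$ given by a path-independent linear rule, and let $W^*$ be the true model on $S'$. Draw $1\le N\le d$ instances i.i.d. from a rotation-invariant law on $\mathbb R^d$, independently of $w$, the rule and the dictionaries. For any labels, any loss $\ell$ and any $\lambda>0$, let $W$ minimize*

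$$\frac1N\sum_{i=1}^N\ell(W^\top x_i-y_i)+\lambda\|W-W_0\|^2 .$$

*Then $\frac1C\mathbb E\|W-W^*\|^2\ge(1-N/d)\,\sigma^2h(m)/35$.*

### 3.4. Reuse with Approximate Path Independence

Soft transport plans lose information, so it is natural to relax Eq. 1. For $\Lambda\ge1$, call a linear rule *$\Lambda$-bounded* if $M_{SS}=P_S$ and $\|M_{S'S}\|_{\rm op}\le\Lambda$ always. Doubly stochastic maps satisfy this norm bound with $\Lambda=1$. Define the *defect* and the *overhead* of a rule as

$$\max_{S,S',S''}\frac1C\mathbb E\|M_{S''S'}M_{S'S}-M_{S''S}\|^2\qquad\text{and}\qquad\max_{1\le m\le\nu}\frac{\mathcal R(m)}m .$$

**Theorem 4.** *Every $\Lambda$-bounded rule with defect at most $\eta$ satisfies*

$$\mathcal R(m)\ge h(m)/70-9\Lambda^2\eta\qquad\text{for all }1\le m\le\nu.$$

*The least overhead among such rules is $\Theta\big(\log(2+\frac{\nu}{1+\eta})\big)$, with constants depending only on $\Lambda$.*

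A model has expected squared norm $d$ per class. Suppose that $n\ge2d$ and that we tolerate a relative defect $\delta\in[1/d,1/2]$, so $\eta=\delta d$. The optimal overhead is then $\Theta(\log(1/\delta))$.

## 4. Rule Implementations

We give three path-independent rules. The first proves the upper bound of Theorem 2. The second uses meta features and has a smaller proved leading constant in a Gaussian limit. The third is nonlinear and avoids the logarithm.

### 4.1. Implementation with Random Slots

We use the random-permutation algorithm of Berger et al. (2022). Each of $k$ slots has an independent uniform ranking of $[n]$. Given a set $T$ of at least $k$ features, the slots in turn take their highest-ranked remaining feature of $T$.

Let $|T|=|T'|=k$ and $|T\setminus T'|=m$, and compare the runs on $T$ and on $T\cup T'$. By induction, the features remaining in the second run are those remaining in the first, together with exactly $m$ others. Slot $j$ chooses differently only if its favorite is one of these $m$, which has probability $m/(k+m-j+1)$. The same holds for $T'$. Hence the expected number of slots that choose differently on $T$ and $T'$ is at most

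$$2m\ln(1+k/m). \tag{4}$$

If $\nu=d$, take $k=d$ and $T=S$. This places the features of $S$ bijectively in $d$ positions.

If $\nu=n-d<d$, take $Z=\{d+1,\dots,n\}$ as the slots and $T=[n]\setminus S$. This gives a bijection $\pi_S:Z\to[n]\setminus S$. Starting from $y\in S$, apply $\pi_S$ for as long as the current element lies in $Z$. Since $\pi_S$ is injective and its image avoids $S$, these paths are finite and disjoint. Their endpoints place $S$ bijectively in $[d]$. A shared feature has the same position under $S$ and $S'$ unless its path meets some $z$ with $\pi_S(z)\ne\pi_{S'}(z)$.

In both cases, Eq. 4 shows that at most $2m\ln(1+\nu/m)$ shared features change position in expectation. Let $U_S$ be the frame that applies this placement to every class. For each fixed pair at distance $m$,

$$\tfrac1C\mathbb E\|U_S-U_{S'}\|^2\le2m+4m\ln(1+\nu/m)\le5h(m). \tag{5}$$

### 4.2. Implementation with Aligned Meta Features

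Give each feature a meta representation in $\mathbb R^d$, with any $d$ of them linearly independent. Let $\Phi_S\in\mathbb R^{d\times n}$ contain the representations of $S$ in the corresponding columns, and zeros elsewhere. For every class, use the symmetric orthogonalization (Löwdin, 1950)

$$U_S=(\Phi_S\Phi_S^\top)^{-1/2}\Phi_S. \tag{6}$$

This rule respects synonyms. As the representation of a new feature approaches that of the feature it replaces, the map converges to one that hands over the coefficient and changes nothing else.

**Proposition 5.** *Let the meta representations be independent standard Gaussian vectors. If $d\to\infty$ with $m/d\to t\in(0,1)$ and $n\ge d+m$, then the rule given by Eq. 6 satisfies*

$$\limsup\frac{\mathcal R(m)}m\le2+\frac8{\pi^2}\ln\frac4t .$$

The coefficient of the logarithm is about $0.81$, compared with $4$ in Eq. 5.

### 4.3. Implementation with Finite-Field Arithmetic

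Choose a prime $r\ge n$ and identify the features with distinct points of $\mathbb F_r$. Fix a Borel bijection $\psi:\mathbb R\to\mathbb F_r^{\mathbb N}$ that carries the standard Gaussian law to the uniform product law. For example, take the base-$r$ digits of the Gaussian distribution function and correct the map on a countable set.

For each class and each digit, interpolate the digits of the coefficients on $S$ by a polynomial of degree less than $d$, as in a Reed–Solomon code (Reed & Solomon, 1960). Evaluate these polynomials on $S'$ and apply $\psi^{-1}$. Any $d$ values determine the polynomial, so this rule is path independent. It also keeps all shared coefficients.

Let $w$ be standard Gaussian. Passing from values on $S$ to values on $S'$ is a bijection of $\mathbb F_r^d$, so every new coefficient is standard Gaussian. It is a function of $P_Sw$, and hence independent of the true new coefficient. The squared error per class is therefore exactly $2m$. The same independence shows that no rule has error below $m$.

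This rule is discontinuous and is not meant for practice. It shows that Theorem 2 cannot follow merely from the maps being measure-preserving bijections.

## 5. Related Work

Ye et al. (2018) introduce semantic maps for heterogeneous model reuse, and bound the generalization error in terms of the quality of the prior. Recent theory for distinct feature sets studies estimation for a given target task (Kwon & Ham, 2026; Zheng et al., 2026). Our question concerns the joint consistency of the maps between all tasks.

Cycle consistency is used in shape matching and permutation synchronization to recover correspondences (Huang & Guibas, 2013; Pachauri et al., 2013). Li & Anantharam (2019) ask how well a single coupling of many distributions can approximate all pairwise optimal couplings. For the discrete metric the loss is at most a factor of two. Their couplings are joint laws, and the induced transition matrices need not compose as in Eq. 1.

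The closest lower bounds concern memoryless worker-task assignment (Su et al., 2017; Su & Wein, 2020). On sets of tasks, this is the case of permutation rules with $C=m=1$. Berger et al. (2022) obtain expected switching cost $O(\log d)$, and show that the worst-case cost is $d$ for tower-size vocabularies. Kuszmaul (2023) proves a lower bound on the expected cost that is logarithmic up to doubly logarithmic factors, and also treats spare slots. Without spare slots, Theorem 2 has no such loss. It holds for all linear maps and for every distance and vocabulary size.

The proof adapts three known ideas. Lemma 6 follows the Sylvester-equation method for multiplicative perturbations of polar factors (Li, 1997). Lemma 7 is modeled on the Calderón–Fedosov trace formula for the Fredholm index (Calderón, 1967). Summing a quadrilateral inequality over scales is standard in metric embedding (Enflo, 1969; Newman & Rabinovich, 2003). To our knowledge, the five-block inequality of Lemma 7 is new.

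## 6. Conclusion

For equal-size dictionaries, random replacements and isotropic coefficients, path independence multiplies the least error of linear model reuse by $\Theta(\log(e\nu/m))$. Keeping the shared coefficients is far more expensive. For bounded maps, tolerating a defect reduces the overhead only logarithmically. We have not determined the optimal leading constant, or whether Eq. 6 attains it. Another open question is whether nonlinear rules with bounded Lipschitz constants can avoid the logarithm.

---

# Supplementary Material

## A. Proof of Proposition 1

Write $M[x,y]$ for the $C\times C$ block of $M$ indexed by features $x,y$. For $y\in S$ and $x\notin S$, put $S^*=(S\setminus\{y\})\cup\{x\}$ and $B(S,x,y)=M_{S^*S}[x,y]$.

Shared coefficients are kept, so $M_{S^*S}[z,y]=0$ for $z\in S\cap S^*$. The $(y,y)$ block of $M_{SS^*}M_{S^*S}=P_S$ therefore reads

$$B(S^*,y,x)\,B(S,x,y)=I.$$

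Every invertible $C\times C$ matrix satisfies $\|B\|^2+\|B^{-1}\|^2\ge2C$. The map $(S,x,y)\mapsto(S^*,y,x)$ is an involution, so the average of $\|B(S,x,y)\|^2$ over all triples is at least $C$.

Now let $x\in S'\setminus S$ and $y\in S$. Since $x\in S'\cap S^*$ and $M_{S^*S}=M_{S^*S'}M_{S'S}$, we have $M_{S'S}[x,y]=B(S,x,y)$. There are $md$ such blocks, and a random one corresponds to a uniform triple $(S,x,y)$. Eq. 2 gives $\mathcal R(m)\ge m+md$. ∎

## B. Proof of Theorem 2

The upper bound is Eq. 5. For the lower bound we condition on the randomness of the rule, so the rule may be taken to be deterministic.

### B.1. From Linear Rules to Frames

**Lemma 6.** *For every path-independent linear rule there is a frame with $\mathcal F(m)\le m+2\mathcal R(m)$ for all $1\le m\le\nu$.*

*Proof.* Fix a dictionary $S_0$, and let $E_S$ consist of the $dC$ rows of $M_{S_0S}$ indexed by $S_0$. By Eq. 1, $E_S$ has rank $dC$, $E_S=E_SP_S$, and $E_{S'}M_{S'S}=E_S$. Hence $H_S=(E_SE_S^\top)^{1/2}$ is positive definite, and $U_S=H_S^{-1}E_S$ satisfies Eq. 3.

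Fix $S,S'$ at distance $m$. Drop the subscripts and use primes for $S'$. Put

$$D=M_{S'S}-P_{S'},\qquad D'=M_{SS'}-P_S,\qquad O=UU'^\top .$$

The matrix $Z=E-E'$ has the three expressions $HU-H'U'$, $H'U'D$ and $-HUD'$. Compute $UZ^\top-ZU'^\top$ once from the first expression and once from the other two. This gives

$$H(I-O)+(I-O)H'=(UD^\top U'^\top)H'+H(UD'U'^\top).$$

Let $u,v$ be unit eigenvectors of $H,H'$, with eigenvalues $\alpha,\beta>0$. Then

$$u^\top(I-O)v=\frac{\beta}{\alpha+\beta}\,u^\top UD^\top U'^\top v+\frac{\alpha}{\alpha+\beta}\,u^\top UD'U'^\top v .$$

The square of a convex combination of two numbers is at most the sum of their squares. Summing over orthonormal eigenbases gives $\|I-O\|^2\le\|D\|^2+\|D'\|^2$.

Finally, $\|O\|^2=\operatorname{tr}(P_SP_{S'})=(d-m)C$, so

$$\|U-U'\|^2=2dC-2\operatorname{tr}O=\|I-O\|^2+mC .$$

Average over $(S,S')$, whose law is symmetric. ∎

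### B.2. The Five-Block Inequality

**Lemma 7.** *Let $K,A_1,\dots,A_5\subseteq[n]$ be disjoint, with $|A_i|=m$ and $|K|=d-2m$. Given a frame, write $U_{ij}=U_{K\cup A_i\cup A_j}$. For uniformly random distinct $i,j,k,l\in[5]$, let*

$$\Delta=U_{ij}-U_{jk}+U_{kl}-U_{li}.$$

*Then $\mathbb E\|\Delta\|^2\ge4mC/25$.*

*Proof.* Consider arrays of matrices $Z_{ij}=Z_{ji}$, indexed by distinct $i,j\in[5]$. Write $\operatorname{Av}$ for the average over the 20 ordered pairs, and put $|Z|^2=\operatorname{Av}\|Z_{ij}\|^2$.

Call an array *additive* if it has the form $V_i+V_j$. The orthogonal complement of the additive arrays consists of the arrays whose row sums $\rho_i=\sum_{j\ne i}Z_{ij}$ all vanish. Let $\mathcal N$ be the orthogonal projection onto this complement.

Matching row sums shows that the additive part of $Z$ has $V_i=\rho_i/3-\sum_j\rho_j/24$. Consequently

$$20\,|Z-\mathcal NZ|^2=2\sum_i\langle V_i,\rho_i\rangle=\frac23\sum_i\|\rho_i\|^2-\frac1{12}\Big\|\sum_i\rho_i\Big\|^2. \tag{7}$$

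**Step 1: the non-additive part.** Put $G=\mathcal NU$, $g=|G|$ and $\bar U=\operatorname{Av}U_{ij}$. Then

$$U_{ij}=L_{ij}+G_{ij},\qquad L_{ij}=\bar U+a_i+a_j,\qquad\sum_ia_i=0 .$$

The additive part cancels in $\Delta$. Fix $i,j$ and average over $k,l$. Since the row sums of $G$ vanish, both $G_{jk}$ and $G_{li}$ have mean $-G_{ij}/3$, while $G_{kl}$ has mean $G_{ij}/3$. Thus $\mathbb E[\Delta\mid i,j]=2G_{ij}$. By cyclic symmetry,

$$\mathbb E\|\Delta\|^2=4\,\mathbb E\langle G_{ij},\Delta\rangle=8g^2. \tag{8}$$

It also follows that $L_{ij}=\frac12\mathbb E[U_{ij}+U_{jk}-U_{kl}+U_{li}\mid i,j]$, and so $\|L_{ij}\|_{\rm op}\le2$.

**Step 2: orthonormality of the columns.** Define

$$B_{ij}=a_i^\top a_j+a_j^\top a_i,\qquad B'_{ij}=a_ia_j^\top+a_ja_i^\top .$$

The arrays $U_{ij}^\top U_{ij}=P_K+P_{A_i}+P_{A_j}$ and $L_{ij}^\top L_{ij}-B_{ij}$ are both additive. Moreover,

$$\|U_{ij}^\top U_{ij}-L_{ij}^\top L_{ij}\|=\|L_{ij}^\top G_{ij}+G_{ij}^\top U_{ij}\|\le3\|G_{ij}\| .$$

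Applying $\mathcal N$ gives $|\mathcal NB|\le3g$.

**Step 3: a trace identity.** Put $p_i=a_i^\top a_i$, $q_i=a_ia_i^\top$, $p=\sum_ip_i$ and $q=\sum_iq_i$. Note that $\|p_i\|=\|q_i\|$. Expanding the squares,

$$\|B_{ij}\|^2=2\langle q_i,q_j\rangle+2\operatorname{tr}\big((a_i^\top a_j)^2\big),\qquad\|B'_{ij}\|^2=2\langle p_i,p_j\rangle+2\operatorname{tr}\big((a_i^\top a_j)^2\big).$$

Summing over ordered pairs yields

$$20\,(|B|^2-|B'|^2)=2(\|q\|^2-\|p\|^2).$$

The row sums of $B$ and $B'$ are $-2p_i$ and $-2q_i$. By Eq. 7,

$$20\,(|B-\mathcal NB|^2-|B'-\mathcal NB'|^2)=\tfrac13(\|q\|^2-\|p\|^2).$$

Subtracting the last two identities and using Step 2, we obtain

$$\|q\|^2-\|p\|^2=12\,(|\mathcal NB|^2-|\mathcal NB'|^2)\le108g^2. \tag{9}$$

**Step 4: comparing two covariance matrices.** Let $A=\bigcup_iA_i$ and $\bar P=\operatorname{Av}U_{ij}^\top U_{ij}=P_K+\frac25P_A$. Average the two identities in Eq. 3. Using $\sum_ia_i=0$ and the vanishing row sums of $G$, we get

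$$X:=I-\bar U\bar U^\top=\tfrac3{10}q+\operatorname{Av}G_{ij}G_{ij}^\top,$$

$$Y:=\bar P-\bar U^\top\bar U=\tfrac3{10}p+\operatorname{Av}G_{ij}^\top G_{ij}.$$

All terms on the right are positive semidefinite. Hence $\|Y\|^2\ge\|\frac3{10}p\|^2$ and $0\preceq\frac3{10}q\preceq X\preceq I$. The matrix $\operatorname{Av}G_{ij}G_{ij}^\top$ has trace $g^2$, so

$$\|X\|^2-\|\tfrac3{10}q\|^2=\big\langle X+\tfrac3{10}q,\ \operatorname{Av}G_{ij}G_{ij}^\top\big\rangle\le2g^2 .$$

Together with Eq. 9, this gives

$$\|X\|^2-\|Y\|^2\le2g^2+\tfrac9{100}\cdot108g^2\le12g^2. \tag{10}$$

**Step 5: counting dimensions.** Since $\|\bar U\bar U^\top\|=\|\bar U^\top\bar U\|$, the quartic terms cancel when we expand the definitions of $X$ and $Y$:

$$\|X\|^2-\|Y\|^2=dC-\|\bar P\|^2-2\langle I-\bar P,\ \bar U^\top\bar U\rangle .$$

Here $\|\bar P\|^2=(d-2m)C+5mC\cdot\frac4{25}=dC-\frac65mC$.

The diagonal matrix $I-\bar P$ vanishes on $K$, and the columns of $\bar U$ vanish outside $K\cup A$. So only the $5mC$ columns indexed by $A$ contribute to the inner product, each with weight $\frac35$. Each such column has norm at most $\frac25$, because its feature belongs to a $\frac25$ fraction of the ten dictionaries. Therefore

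$$\|X\|^2-\|Y\|^2\ge\tfrac65mC-2\cdot5mC\cdot\tfrac35\cdot\tfrac4{25}=\tfrac6{25}mC .$$

By Eq. 10, $g^2\ge mC/50$. Eq. 8 completes the proof. ∎

### B.3. Summing over Scales

Take the frame from Lemma 6. If $3m\le\nu$, then $2m\le d$ and $d+3m\le n$. We may therefore choose the sets of Lemma 7 uniformly at random.

The four sides of the quadrilateral $U_{ij},U_{jk},U_{kl},U_{li}$ then correspond to uniform pairs at distance $m$. Its two diagonals correspond to uniform pairs at distance $2m$. By Euler's quadrilateral identity, the squared sides sum to the squared diagonals plus $\|\Delta\|^2$. Hence $4\mathcal F(m)-2\mathcal F(2m)\ge4m/25$, that is,

$$\frac{\mathcal F(m)}m\ge\frac{\mathcal F(2m)}{2m}+\frac1{25}\qquad\text{whenever }3m\le\nu. \tag{11}$$

Now fix $1\le m\le\nu$, and let $k\ge0$ be the least integer with $3\cdot2^km>\nu$. Then $2^km\le\nu$ and $k>\log_2(\nu/m)-\log_23$. At any distance $m'$, the columns in the symmetric difference alone give $\mathcal F(m')\ge2m'$. Applying Eq. 11 $k$ times,

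$$\frac{\mathcal F(m)}m\ge2+\frac k{25}\ge1.9+\frac1{25}\log_2\frac\nu m .$$

By Lemma 6 and the inequality $50\ln2<35$,

$$\frac{\mathcal R(m)}m\ge0.45+\frac1{50}\log_2\frac\nu m\ge\frac1{35}\ln\frac{e\nu}m .\qquad∎$$

## C. Proof of Corollary 3

For a fixed matrix $D$ we have $\mathbb E\|Dw\|^2\ge\sigma^2\|D\|^2$. Theorem 2 therefore gives $\frac1C\mathbb E\|W_0-W^*\|^2\ge\sigma^2h(m)/35$.

Let $\Pi$ be the projection of $\mathbb R^d$ onto the orthogonal complement of the instances. The loss term does not depend on $\Pi W$, so every minimizer satisfies $\Pi W=\Pi W_0$. Thus $\|W-W^*\|\ge\|\Pi(W_0-W^*)\|$.

By rotation invariance, $\mathbb E\Pi$ is a multiple of the identity, and its trace is at least $d-N$. Since $\Pi$ is independent of $W_0-W^*$, the claim follows. ∎

## D. Proof of Theorem 4

For a random matrix $Z$, write $[Z]=(\mathbb E\|Z\|^2/C)^{1/2}$.

**Lower bound.** We show that the rule is close to a path-independent one. Regard each $M_{S'S}$ as a map between spaces of dimension $dC$. Fix $S_0$, put $E_S=M_{S_0S}$, and let $\sigma_a$ be its singular values. Testing on the right singular vectors gives

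$$\|M_{SS_0}E_S-I\|^2\ge\sum_a(1-\Lambda\sigma_a)_+^2 .$$

Obtain $\hat E_S$ from $E_S$ by raising every singular value below $1/\Lambda$ to $1/\Lambda$. Then $[\hat E_S-E_S]\le\sqrt\eta/\Lambda$ and $\|\hat E_S^{-1}\|_{\rm op}\le\Lambda$.

The rule $\hat M_{S'S}=\hat E_{S'}^{-1}\hat E_S$ is path independent, and

$$\hat M_{S'S}-M_{S'S}=\hat E_{S'}^{-1}\Big((\hat E_S-E_S)+(E_S-E_{S'}M_{S'S})+(E_{S'}-\hat E_{S'})M_{S'S}\Big).$$

Therefore $[\hat M_{S'S}-M_{S'S}]\le(1+2\Lambda)\sqrt\eta\le3\Lambda\sqrt\eta$. Applying Theorem 2 to $\hat M$ gives $h(m)/35\le2\mathcal R(m)+18\Lambda^2\eta$, which is the first claim.

The overhead $\kappa$ is always at least 1, and this suffices when $1+\eta>\nu$. Otherwise take $m=\lfloor1+\eta\rfloor\ge\eta$. Then

$$(1+9\Lambda^2)\kappa\ge\kappa+9\Lambda^2\ge\frac1{70}\ln\frac{e\nu}{1+\eta}.$$

**Upper bound.** Let $m_0$ be the largest integer in $[0,\nu]$ with $45h(m_0)\le\eta$. Let $M$ use zero padding at distances up to $m_0$, and the slot rule $\tilde M$ of Section 4.1 at larger distances. Both $M$ and $\tilde M$ are 1-bounded.

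By Eqs. 2 and 5, applied to a fixed pair, $[M_{S'S}-\tilde M_{S'S}]^2\le5h(m_0)$. The rule $\tilde M$ satisfies Eq. 1. Replacing its three maps one at a time shows that the defect of $M$ is at most $9\cdot5h(m_0)\le\eta$.

If $m_0=\nu$, the overhead is 1. Otherwise it is at most $5\ln(e\nu/m_1)$, where $m_1=m_0+1$. Since $h(m)\le2\sqrt{m\nu}$, maximality of $m_0$ gives $1+\eta\le91\sqrt{m_1\nu}$. Hence $\nu/m_1\le(91\nu/(1+\eta))^2$, and the overhead has the stated order. ∎

## E. Proof of Proposition 5

We use the Marchenko–Pastur law and the following special case of Theorem 1 of Rubio & Mestre (2011). Let $D\succeq0$ and $\Theta$ be deterministic $d\times d$ matrices with bounded operator norms. Let $A\in\mathbb R^{d\times m}$ have independent $N(0,1/d)$ entries, let $m/d\to t$, and fix $z>0$. Then, almost surely,

$$\frac1d\operatorname{tr}\,\Theta\Big[(D+AA^\top+zI)^{-1}-\Big(D+\big(z+\tfrac{m/d}{1+s_d}\big)I\Big)^{-1}\Big]\to0, \tag{12}$$

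where $s_d>0$ solves $s_d=\frac1d\operatorname{tr}\big(D+(z+\frac{m/d}{1+s_d})I\big)^{-1}$.

We may take $C=1$ and scale the meta representations to have entries of variance $1/d$. Let $V$ contain the $d-m$ shared columns, and let $A,A'$ contain the other columns of $S,S'$. Put $\Gamma(y)=(VV^\top+AA^\top+y^2I)^{-1}$, and define $\Gamma'(y)$ in the same way from $A'$. Then

$$\mathcal R(m)=2d-2\,\mathbb E\langle U_S,U_{S'}\rangle,\qquad U_S=\frac2\pi\int_0^\infty\Gamma(y)\Phi_S\,dy .$$

Take $D=VV^\top$, $z=y^2$ and $\Theta=I$ in Eq. 12. The Marchenko–Pastur law for square matrices gives $s_d\to s(y)$, where $s(1+s)=y^{-2}$. In particular, $b(y):=1/(1+s(y))\le y$.

The singular values of $V$, each with mass $1/d$, converge to a measure $\mu$ of total mass $1-t$ on $[\sigma_-,\sigma_+]$, where $\sigma_\pm=1\pm\sqrt{1-t}$. Its density is

$$\frac{\sqrt{(\sigma_+^2-\sigma^2)(\sigma^2-\sigma_-^2)}}{\pi\sigma}\le\frac2\pi .$$

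Let $U_S^\varepsilon$ be the integral for $U_S$ restricted to $[\varepsilon,1/\varepsilon]$. The limiting singular value law of a square Gaussian matrix has no atom at zero. Hence $\limsup_d\frac1d\mathbb E\|U_S-U_S^\varepsilon\|^2\to0$ as $\varepsilon\to0$. Also,

$$\frac1d\langle U_S^\varepsilon,U_{S'}^\varepsilon\rangle=\frac4{\pi^2}\iint_{[\varepsilon,1/\varepsilon]^2}\frac1d\operatorname{tr}\big(VV^\top\Gamma(y)\Gamma'(y')\big)\,dy\,dy' .$$

The integrand is bounded in absolute value by $1/(4yy')$. Apply Eq. 12 first to $A$, conditionally on $V,A'$, and then to $A'$, conditionally on $V$. Dominated convergence, followed by $\varepsilon\to0$, gives

$$\frac1d\,\mathbb E\langle U_S,U_{S'}\rangle\to\int f^2\,d\mu,\qquad f(\sigma)=\frac2\pi\int_0^\infty\frac{\sigma\,dy}{\sigma^2+y^2+t\,b(y)} .$$

Since $0\le b(y)\le y$,

$$0\le1-f(\sigma)\le\frac2\pi\int_0^\infty\frac{\sigma ty\,dy}{(\sigma^2+y^2)^2}=\frac t{\pi\sigma}.$$

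Using $1-f^2\le2(1-f)$ and $\sigma_+/\sigma_-\le4/t$, we conclude that

$$\lim\frac{\mathcal R(m)}d=2t+2\int(1-f^2)\,d\mu\le2t+\frac{8t}{\pi^2}\ln\frac4t .$$

Dividing by $t$ proves the proposition. ∎
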